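# Blind repetition in Yu-Gi-Oh! TCG is $\Pi^1_1$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nicolosi, Pisciotta and Bresolin proved that deciding whether a computable strategy in *Yu-Gi-Oh! TCG* is winning is $\Pi^1_1$-complete. In their reductions the player does the computing. We study *combos*, that is, fixed finite lists of moves repeated forever without looking at the board, and show that the cards can do the computing instead. We keep their conventions (finite turns, no time limit, computable transitions) and work from an explicit list of card effects. For two fixed 40-card decks, the sets of Life Point totals from which a combo wins are, up to rescaling, exactly the $\Pi^1_1$ sets. For the combos built from our basic operations we also locate two thresholds. If the opponent never chooses a number, winning is decidable with one copy of *The Winged Dragon of Ra* and undecidable with two. If either of two conditional gains of Life Points is omitted, winning is decidable even with three copies and with choices for the opponent.

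## 1. Introduction

*Yu-Gi-Oh! Trading Card Game (TCG)* is a two-player game in which one wins by bringing the opponent's Life Points to zero or by exhausting their Deck. Its study in computability theory began with [NPB26], where it is shown that recognizing the winning computable strategies is a $\Pi^1_1$-complete problem. There the board records numbers, and a Turing machine run by the strategy decides what to do with them.

The strategies that players write down and exchange are of a much simpler kind: play these cards in this order, then start again. We call such a strategy a *combo* (Definition 3.1). A combo contains no tests, and it remembers only its place in the list. Any computation that takes place while it is played must come from the card effects.

**Question 1.** Can we determine whether a combo is winning?

Related problems have been studied for other card games. In *Magic: The Gathering*, the outcome of a position in which all moves are forced is undecidable [CBH20], and optimal play is at least as hard as arithmetic [Bid20]. As observed in [NPB26], *Yu-Gi-Oh!* does not seem to offer comparable automatic mechanisms. Dalaklis and Fields [DF26] point out that an unrestricted strategy can hide a computation. They prove undecidability in *Riftbound* for strategies directed by the game state, but their player still reads the board and applies a transition table. Kuptsov and Khaziev [KK26] obtain $\Sigma^0_1$-completeness for greedy UNO, using an infinite, ultimately periodic draw pile as a program. Our decks are finite and fixed, and our player reads nothing.

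As in [NPB26], we assume that every turn contains finitely many moves and that there is no time limit. For the $\Pi^1_1$ upper bounds we also assume, as they do, that transitions are computable. All our statements about the game rest on the card effects listed in Fact 2.1.

We construct legal runs $\mathbf C^k_n$, for $k\in\{1,2,3\}$ and $n\in\omega$. Here $k$ is the number of copies of *The Winged Dragon of Ra* (from now on, *Ra*) in use. For fixed $k$ these runs end with the same board, except that Player 1 has $400+300n$ Life Points. Our first result answers Question 1 in the negative.

**Theorem 1.1.** *There is a combo, using two copies of Ra and giving the opponent no influence on the Life Points, such that the set of $n$ for which it is winning from $\mathbf C^2_n$ is $\Sigma^0_1$-complete.*

With a third copy, and the *Flint Lock Loop* used in [NPB26], we obtain an exact description.

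**Theorem 1.2.** *A set $X\subseteq\omega$ is $\Pi^1_1$ if and only if there is a combo that is winning from $\mathbf C^3_n$ exactly when $n\in X$.*

**Corollary 1.3.**

1. *There is a single combo such that the set of $n$ for which it is winning from $\mathbf C^3_n$ is $\Pi^1_1$-complete.*
2. *The set of combos that are winning from $\mathbf C^3_0$ is $\Pi^1_1$-complete.*
3. *There is a combo that is not winning from $\mathbf C^3_0$, although it wins every hyperarithmetical play.*

Combos are computable strategies, so this strengthens [NPB26, Theorem 1.3]. It also shows that the memory of earlier turns required in [NPB26, Remark 5.2] can be dispensed with: the turn number, modulo a constant, is enough.

Our combos are compiled from words over a few basic operations, which we call *programs* (Definition 3.2). Two of these operations, $G_1$ and $G_2$, give Player 1 respectively 300 and 600 Life Points if they are behind. The last result concerns programs only, and shows that our resources are needed.

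**Theorem 1.4.** *Whether the combo compiled from a program is winning from $\mathbf C^k_n$ is decidable, uniformly in the program and in $n$, in each of the following cases:*

1. *$k=1$ and the program does not use the Flint Lock Loop;*
2. *$k\le3$ and the program omits at least one of $G_1$, $G_2$.*

We do not know the exact complexity of programs that use the loop with one or two copies of *Ra*.

Some of the underlying ideas are classical. Counter machines are due to Minsky [Min67], and the relation between unbounded choice and $\Pi^1_1$ is well known [AP86]. Loops without branching are universal for other instruction sets [Roj96]. Our difficulty is that the cards offer a single comparison and a destructive way of storing a number, and the player may not react to either. The proof of Theorem 1.4(2) follows the method of well-structured transition systems [FS01, BFM14].

Section 2 presents the decks and the basic operations. Section 3 formalizes the problem and proves Theorem 1.1. Section 4 proves Theorem 1.2 and its corollary, and Section 5 treats the decidable cases.

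## 2. The main construction

### 2.1. The board

We use the general rules of [Kon21], together with the following paraphrases of card texts and rulings. We write LP for Life Points and GY for Graveyard.

**Fact 2.1.**

- *Ra* is Normal Summoned with three Tributes. Its controller may then pay LP so as to have exactly 100 left, and *Ra* gains the amount paid as ATK, starting from 0.
- *Mystik Wok* Tributes a monster, and its user gains LP equal to the ATK that the monster had on the field. (We never select DEF.)
- *Megamorph* is an Equip Spell. The equipped monster has twice its original ATK while the controller of *Megamorph* has fewer LP than the opponent, and half of it while they have more.
- *Rainbow Flower* has Level 2 and 400 ATK, and can attack directly. *Watapon* has Level 1 and 200 ATK, and its effect will never apply.
- *Goblin's Secret Remedy* gives its user 600 LP. *Gift Card* gives the opponent 3000 LP. *Sparks* inflicts 200 damage to the opponent. *Tremendous Fire* inflicts 1000 damage to the opponent and 500 to its user.
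- *Mystical Space Typhoon* destroys a Spell or Trap on the field.
- *Localized Tornado* is a Trap that shuffles its user's hand and GY into their Deck.
- *Infinite Cards* removes the hand limit for both players. *Gravity Bind* prevents monsters of Level 4 or higher from attacking.
- *Flint* is an Equip Spell. While it is equipped, the monster loses 300 ATK and cannot attack or change position. *Flint Lock* has Level 4. In its controller's Main Phase it can equip to itself a *Flint* on the field, and it can pass its *Flint* to another monster. Two copies can exchange *Flint* any number of times, and these moves do not change the controller of *Flint*.
- *Morale Boost* gives 1000 LP to the controller of an Equip Spell each time that card is equipped, and inflicts 1000 damage to them when it leaves the field.

A *blank* is a Ritual Monster without an effect, such as *Hungry Burger* or *Crab Turtle*. There are more than twelve such cards, so we can use 34 blanks with at most three copies of each. Neither deck contains a Ritual Spell, so blanks cannot be played.

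| | Monsters | Spells | Traps |
|---|---|---|---|
| Player 1 | 3 *Ra*, 3 *Rainbow Flower*, 1 *Watapon*, 20 blanks | 3 *Morale Boost*; 1 each of *Mystik Wok*, *Megamorph*, *Goblin's Secret Remedy*, *Sparks*, *Tremendous Fire*, *Mystical Space Typhoon*, *Flint* | 1 *Gift Card*, 2 *Localized Tornado* |
| Player 2 | 2 *Flint Lock*, 34 blanks | 1 *Infinite Cards* | 1 *Gravity Bind*, 2 *Localized Tornado* |

*Table 1. The two 40-card decks. There are no Extra Decks.*

Both lists are known to both players. To our knowledge, none of these cards is on the Forbidden & Limited List.

Player 2 controls both copies of *Flint Lock*, *Infinite Cards* and *Gravity Bind*, all face-up. Player 1 controls a *Rainbow Flower* in Attack Position in Monster Zone 5. Each of the zones $i=1,2,3$ may contain a copy of *Ra*, and zone 4 is kept free.

Player 2 cannot attack. Apart from conceding, they can only change the battle positions of their monsters, use *Localized Tornado*, and move *Flint* when it is on the field. They can also avoid running out of cards forever. Whenever they draw their last card, they Set a *Localized Tornado* and activate it in the following turn. This returns the other copy to the Deck.

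### 2.2. How to reuse the cards

We say that Player 1 is *ready* if it is their Main Phase 1, their Deck is empty, and their GY consists of one *Localized Tornado*. Every other card of theirs that is not on the field is then in their hand.

In a *round*, Player 1 starts ready and performs one action, such as a Normal Summon, an attack, or Setting or activating a card. They then Set the second *Localized Tornado* and activate it in the End Phase of Player 2's next turn. Finally, they draw and pass until they have drawn their last card, at which point they are ready again.

The length of a round depends only on the number of Player 1's cards left on the field, and its result does not depend on the shuffle. Hence Player 1 can use each card as often as needed on a schedule fixed in advance. From now on, successive actions take place in successive rounds.

### 2.3. How to operate on the Life Points

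Let $\lambda_1,\lambda_2$ be the LP of the two players. The following sequences, played from left to right, change them by constants.

| Change of $(\lambda_1,\lambda_2)$ | *Goblin's Secret Remedy* | *Gift Card* | *Tremendous Fire* | *Sparks* |
|---|---|---|---|---|
| $(+100,0)$ | 1 | 1 | 1 | 10 |
| $(-100,0)$ | 4 | 2 | 5 | 5 |
| $(0,+200)$ | 0 | 1 | 0 | 14 |
| $(0,-200)$ | 0 | 0 | 0 | 1 |

All gains precede all losses, so neither total drops below the smaller of its initial and final values. We call these sequences *adjustments*.

Between operations we shall always have
$$\lambda_1=100+300a,\qquad \lambda_2=600b,\qquad \text{ATK of the \textit{Ra} in zone } i=300r_i,$$
where $a,r_i\in\omega$ and $b\geq1$, and $r_i=0$ means that zone $i$ is empty. We call $(a,b,r_1,r_2,r_3)$ the *state*. The two totals are never equal, and
$$\lambda_1<\lambda_2\iff a<2b.$$
We write $[P]$ for 1 if $P$ holds and for 0 otherwise.

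| Letter | Effect |
|---|---|
| $A^{\pm1}$ | $a:=a\pm1$ |
| $B^{\pm1}$ | $b:=b\pm1$ |
| $G_s$ $(s=1,2)$ | $a:=a+s[a<2b]$ |
| $H$ | $b:=b-[a<2b]$ |
| $S_i$ (when $r_i=0$) | $r_i:=a$, then $a:=0$ |
| $L_i$ (when $r_i>0$) | $a:=a+r_i$, then $r_i:=0$ |
| $Q$ | $a:=a+10m$, where Player 2 chooses $m\in\omega$ |

*Table 2. The basic operations.*

An operation *wins* if it makes $b=0$. The operations $A^{-1}$ and $S_i$ *fail* if they are applied when $a=0$. In both cases we say that the operation *stops*.

Each operation is realized by a fixed sequence of actions.

- **$A^{\pm1}$ and $B^{\pm1}$.** Use three adjustments.
- **$G_1$.** Summon *Watapon* in zone 4, equip it with *Megamorph*, and Tribute it for *Mystik Wok*. This gives $100+300[a<2b]$ LP. Then adjust $\lambda_1$ by $-100$.
- **$G_2$.** Do the same with a second *Rainbow Flower*. This gives $200+600[a<2b]$ LP. Then adjust $\lambda_1$ by $-200$.
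- **$H$.** Equip *Megamorph* to the *Rainbow Flower* in zone 5 and attack directly, inflicting $200+600[a<2b]$ damage. Destroy *Megamorph* with *Mystical Space Typhoon*, and adjust $\lambda_2$ by $+200$. The attack is lethal exactly when $b=1$ and $a<2b$.
- **$S_i$.** Summon two more copies of *Rainbow Flower*, in zones 4 and $i$. Tribute all three for *Ra* in zone $i$, and pay down to 100 LP. Then summon a *Rainbow Flower* in zone 5.
- **$L_i$.** Tribute the *Ra* in zone $i$ for *Mystik Wok*.

When $a=0$, the sequence for $A^{-1}$ loses the game, and the payment in $S_i$ is impossible.

### 2.4. How to let the opponent choose a number

For $Q$ we adapt the loop of [NPB26, Section 4.3], with the difference that Player 1 receives the LP.

Player 1 activates the three copies of *Morale Boost* and equips *Flint* to their *Rainbow Flower*, gaining 3000 LP. During the rest of that round, Player 2 moves *Flint* some number $m$ of times. Every $m\in\omega$ is possible, and each move gives Player 1 another 3000 LP. In the next round Player 1 destroys *Flint* with *Mystical Space Typhoon*, losing 3000 LP. Then they destroy the three copies of *Morale Boost* in the same way.

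The net gain is $3000m$ LP, which adds $10m$ to $a$. It does not matter where Player 2 leaves *Flint*, because Player 1 uses no monster while it is on the field. At most five Spell & Trap Zones are needed, counting the one for *Localized Tornado*.

### 2.5. How to set the board

Let Player 2 open with *Infinite Cards*, *Gravity Bind* and both copies of *Flint Lock*, and play them in their first two turns. Afterwards they only keep their Deck from running out, as in Subsection 2.1.

Player 1 draws their whole Deck and uses one *Localized Tornado* to become ready. They summon a *Rainbow Flower* and adjust the LP from $(8000,8000)$ to $(100,600)$. Next they perform $AS_i$ for $2\le i\le k$, and finally $A^{n+1}$.

This legal run is $\mathbf C^k_n$. It ends with Player 1 ready and with
$$a=n+1,\qquad b=1,\qquad r_i=[2\le i\le k]. \tag{1}$$

## 3. Combos are undecidable

We use legal runs and strategies in the sense of [NPB26, Section 3].

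**Definition 3.1.** A *combo* is a nonempty finite sequence $(v_0,\dots,v_{p-1})$ of finite lists of actions. Each action is fully specified, with its phase, zones and targets. In the $j$-th pair of turns from the start, Player 1 performs the actions of $v_{j\bmod p}$ and otherwise passes.

The combo is *winning* from a run if every continuation in which Player 1 follows it, and every turn is finite, ends with the victory of Player 1. This must hold for all moves of Player 2 and all shuffles. A play in which the combo prescribes an illegal action, or omits a compulsory decision, is not won.

**Definition 3.2.** A *$k$-program* is a nonempty word $w$ in the letters of Table 2, with $S_i,L_i$ allowed only for $i\le k$, such that:

- the occurrences of $S_1,L_1$ spell a power of $S_1L_1$;
- for $i\geq2$, the occurrences of $S_i,L_i$ spell a power of $L_iS_i$.

Zeroth powers are allowed. An *execution* of $w$ from $n$ starts in the state (1) and applies the letters of $www\cdots$ from left to right, with arbitrary answers to $Q$, until some letter stops. A *pass* is one application of $w$.

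**Proposition 3.3.** *From a $k$-program $w$ one can compute a combo $\mathbf K_w$ that is winning from $\mathbf C^k_n$ if and only if every execution of $w$ from $n$ wins.*

*Proof.* Concatenate the rounds that realize the letters of $w$. The cards on Player 1's field depend only on the position in this list, so the same is true of the lengths of the rounds. By Definition 3.2, the same cards occupy the same zones at the beginning and at the end of the list. Hence the list can be repeated, and it defines a combo.

By Section 2, every play follows an execution of $w$, unless Player 2 loses earlier by conceding or by running out of cards. Conversely, Player 2 can keep their Deck from running out and give any sequence of answers, so every execution occurs in some play. That play is won exactly when the execution wins. ∎

### 3.1. How to compute without branching

Fix $k$. For $x\geq1$ and $c\in\omega^k$, let $\langle x;c\rangle$ be the state with $a=0$, $b=x$ and $r_i=c_i+1$ for $i\le k$. Thus Player 2's LP will hold the control state, and the copies of *Ra* will hold the counters. Let $e_1=(1,0,\dots,0)$.

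When we say that a word *takes* one state to another, we include that no letter stops on the way. In every word of this subsection, the occurrences of $S_i,L_i$ spell a power of $L_iS_i$. The letter $Q$ occurs only in Lemma 3.7(2).

The conditional operations move $b$ by at most one unit. We first turn a single comparison into a jump of any size, at the price of adding an unwanted quantity to a counter.

**Lemma 3.4.** *Let $1\le j\le N$ and $m\in\omega$. Suppose that $1\le x\le N$, put $\beta=[x>j]$, and suppose that $x-m\beta\geq1$. Then the word*
$$A^{2j+1}\,G_1^{2N}\,A^{-(2j+1)}\,G_1^{2j}\,(HBA\,G_2BA)^m\,B^{-2m}\,L_1S_1$$
*takes $\langle x;c\rangle$ to $\langle x-m\beta;\,c+\gamma e_1\rangle$, where $\gamma\in\omega$ does not depend on $c$.*

*Proof.* Put $d=2b-a$, so that the conditional letters act exactly when $d>0$. Initially $d=2x$. The first three factors replace $d$ by $\min(2x,2j+1)$, and then $G_1^{2j}$ leaves $d=\beta$. So far $b=x$.

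Suppose that $d\in\{0,1\}$. The word $HBA$ replaces $d$ by $1-d$ and adds $1-d$ to $b$. The word $G_2BA$ also replaces $d$ by $1-d$, but it always adds 1 to $b$. Therefore each block $HBA\,G_2BA$ restores $d=\beta$ and adds $2-\beta$ to $b$. The letter $H$ acts only if $\beta=1$, and then $b\geq x\geq2$, so it does not win.

After $m$ blocks we have $b=x+2m-m\beta$ and $a=2b-\beta$. Call this value of $a$ $\gamma$. Finally, $B^{-2m}$ leaves $b=x-m\beta$, and $L_1S_1$ moves $\gamma$ into the first counter. ∎

**Lemma 3.5.** *For every $g:\{1,\dots,N\}\to\omega\setminus\{0\}$ there are a word $W_g$ and a function $\gamma_g:\{1,\dots,N\}\to\omega$ such that $W_g$ takes $\langle x;c\rangle$ to $\langle g(x);c+\gamma_g(x)e_1\rangle$.*

*Proof.* Let $M=\max g$ and begin with $B^M$. For $y=N,N-1,\dots,1$, append the word of Lemma 3.4 with bound $N+M$ and with
$$j=y+M-1,\qquad m=y+M-g(y).$$
Before stage $y$, we have $b=x+M$ if $x\le y$, and $b=g(x)\le M$ if $x>y$. Hence stage $y$ changes $b$ only when $x=y$, and in that case it changes it to $g(x)$. ∎

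The unwanted quantity can be cancelled, because every function on a finite interval is, up to a constant, the sum of an increasing and a decreasing one.

**Lemma 3.6.** *For all $g:\{1,\dots,N\}\to\omega\setminus\{0\}$ and $\delta:\{1,\dots,N\}\to\mathbb Z^k$, there is a word that takes $\langle x;c\rangle$ to $\langle g(x);c+\delta(x)\rangle$ whenever $c+\delta(x)\in\omega^k$.*

*Proof.* For $j\geq0$, the word $A^{2j}G_1A^{-2j}L_iS_i$ adds $[b>j]$ to $c_i$ and changes nothing else. Every nondecreasing function $\{1,\dots,N\}\to\omega$ is a sum of functions of this form. So for every coordinatewise nondecreasing $u:\{1,\dots,N\}\to\omega^k$ there is a word $U_u$ taking $\langle x;c\rangle$ to $\langle x;c+u(x)\rangle$.

Let $\rho(x)=N+1-x$. The word $W_\rho W_\rho W_g$ sends $x$ to $g(x)$, and it adds to the counters a vector $\Gamma(x)$ that does not depend on $c$. Choose an integer $\Lambda\geq2\max_{x,i}|\delta_i(x)-\Gamma_i(x)|$, and set
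$$u_i(x)=\delta_i(x)-\Gamma_i(x)+\Lambda x,\qquad v_i(x)=\Lambda x .$$
Both functions are nonnegative and nondecreasing. The word $U_uW_\rho U_vW_\rho W_g$ sends $x$ to $g(x)$, and it adds to $c_i$ the amount
$$u_i(x)+v_i(\rho(x))+\Gamma_i(x)=\delta_i(x)+\Lambda(N+1).$$
Now append $L_iA^{-\Lambda(N+1)}S_i$ for each $i\le k$. None of these letters fails, since $c_i+\delta_i(x)+1\geq1$. ∎

It remains to test a counter, or an answer of the opponent, for zero.

**Lemma 3.7.** *Let $g:\{1,\dots,N\}\times\{0,1\}\to\omega\setminus\{0\}$.*

1. *For each $i\le k$, some word takes $\langle x;c\rangle$ to $\langle g(x,[c_i=0]);c\rangle$.*
2. *Some word with one occurrence of $Q$ takes $\langle x;c\rangle$ to $\langle g(x,[m=0]);c+10m\,e_1\rangle$, where $m$ is the answer.*

*Proof.* Put $t_y=2(N+1)y-1$, and let $Z$ be the concatenation of the words $A^{t_y}HA^{-t_y}$ for $y=N,N-1,\dots,1$. The factor with index $y$ preserves $a$, and it decreases $b$ by one exactly when
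$$2b-a\geq2(N+1)y .$$

Start $Z$ with $b=(N+1)x$ and an arbitrary $a$. The factors with $y>x$ do nothing. The factor with $y=x$ acts if and only if $a=0$. If $a=0$, all later factors act too, since factor $y$ finds $b=(N+1)x-(x-y)\geq(N+1)y$.

Thus the final value of $b$ lies in the interval from $Nx$ to $(N+1)x$, and it equals $Nx$ if and only if $a=0$. These intervals are pairwise disjoint for $1\le x\le N$. Hence the final value determines both $x$ and $[a=0]$.

For (1), use Lemma 3.6 to replace $x$ by $(N+1)x$, apply $L_iA^{-1}ZAS_i$, and decode the result with Lemma 3.6. For (2), do the same with $QZL_1S_1$ as the middle word. ∎

### 3.2. The reduction from counter machines

**Definition 3.8.** A *$k$-counter machine* consists of:

- a set of states $\{1,\dots,N\}$, with initial state 1 and a halting state $h\neq1$;
- a possibly empty set of *query states*, not containing $h$;
- a transition table.

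Given the state and the set of counters that are zero, the table gives a new state and a vector in $\{-1,0,1\}^k$ to be added to the counters. It never decreases a zero counter, and it does nothing in state $h$. In a query state, an adversary adds an arbitrary nonnegative multiple of 10 to the first counter before the table is applied. On input $n$, the counters start at $(n,0,\dots,0)$.

**Proposition 3.9.** *From a $k$-counter machine, with $k\le3$, one can compute a $k$-program $w$ with the following properties. No execution of $w$ fails. The infinite executions from $n$ correspond, with the same answers at query states, to the infinite computations of the machine on input $n$. If there are no query states, then $Q$ does not occur in $w$.*

*Proof.* We build a word $W$ that acts on $\langle q;c\rangle$ in four stages.

1. If the machine has query states, ask for a number $m$ using Lemma 3.7(2). Replace $q$ by $h$ if $m>0$ and $q$ is not a query state. Otherwise keep $q$.
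2. Use Lemma 3.7(1) $k$ times, so that $b$ codes both the state and the set of counters that are zero.
3. Apply the transition table using Lemma 3.6. If the new state is $q'$, end with $b=1$ when $q'=h$, and with $b=q'+1$ otherwise.
4. Apply $B^{-1}$.

The word $W$ wins if the machine halts at this step, or if the opponent gives a nonzero answer outside a query state. In every other case it performs one step of the machine.

Take $w=S_1WL_1$, which is a $k$-program. Its first letter takes the state (1) to $\langle1;(n,0,\dots,0)\rangle$. Between consecutive copies of $W$, the letters $L_1S_1$ have no net effect. ∎

**Fact 3.10** ([Min67, Chapter 14]). *A register machine with registers $x_1,x_2,\dots,x_l$ can be simulated, instruction by instruction, with two counters. Between instructions, one counter holds $2^{x_1}3^{x_2}\cdots p_l^{x_l}$ and the other holds 0. In particular, for every $\Sigma^0_1$ set $Y$ there is a two-counter machine without query states that halts on input $2^e$ if and only if $e\in Y$.*

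*Proof of Theorem 1.1.* Apply Fact 3.10 to the Halting Problem, and let $w$ be the 2-program given by Proposition 3.9. It does not contain $Q$, so it has a single, computable execution from each $n$. By Proposition 3.3, the set of $n$ for which $\mathbf K_w$ is winning from $\mathbf C^2_n$ is $\Sigma^0_1$. The map $e\mapsto2^e$ reduces the Halting Problem to this set. ∎

## 4. What is the exact complexity?

We need two results of Kleene (see [Rog67, Chapter 16]).

**Fact 4.1.**

1. *For every $\Pi^1_1$ set $X\subseteq\omega$ there is a computable predicate $R$ such that $n\in X$ if and only if $\forall f\in\omega^\omega\,\exists t\;R(n,f{\restriction}t)$.*
2. *There is a computable tree $T\subseteq\omega^{<\omega}$ that has infinite branches but no hyperarithmetical one.*

*Proof of Theorem 1.2.* A combo is winning when every play that follows it and has only finite turns contains a victory of Player 1. Since transitions are computable, this is a universal quantifier over plays followed by an arithmetical condition. So winning is $\Pi^1_1$, uniformly in the combo and in $n$.

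Conversely, let $X$ be $\Pi^1_1$ and let $R$ be as in Fact 4.1(1). Consider a register machine that stores $n$ and a finite string $\sigma$, initially empty. It halts if $R(n,\sigma)$ holds. Otherwise it receives a number $m$ from an adversary, appends $m$ to $\sigma$, and repeats. All its computations halt if and only if $n\in X$.

We simulate it by a 3-counter machine, using the second and third counters as in Fact 3.10. At the start, the machine sets the second counter to 1. It then empties the first counter one unit at a time, each time incrementing the simulated register for $n$. To receive $m$, it passes through a query state, where the first counter changes from 0 to $10m$. It then empties that counter ten units at a time, each time incrementing the simulated register for $m$.

Let $w$ be the program that Proposition 3.9 gives for this machine. By Proposition 3.3, $\mathbf K_w$ is winning from $\mathbf C^3_n$ if and only if $n\in X$. ∎

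*Proof of Corollary 1.3.* For (1), take $X$ to be $\Pi^1_1$-complete.

For (2), the upper bound was shown above. Given $n$, modify the machine for a $\Pi^1_1$-complete $X$ so that it begins by adding $n$ to its first counter. The resulting combo is computable from $n$, and it is winning from $\mathbf C^3_0$ if and only if $n\in X$.

For (3), use the predicate $\sigma\notin T$ in place of $R(n,\sigma)$, where $T$ is given by Fact 4.1(2). The resulting program has infinite executions, so the combo is not winning. A play that it does not win follows an infinite execution, and the answers at the query states form a branch of $T$. This branch is computable from the play, so the play is not hyperarithmetical. ∎

## 5. When is the problem decidable?

By Proposition 3.3, it suffices to decide whether all executions of a program $w$ from $n$ win. Let $\ell$ be the length of $w$. The effect of a fixed finite word, and whether it wins or fails, can be effectively expressed in Presburger arithmetic, the decidable first-order theory of $(\mathbb Z,+,<)$.

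### 5.1. One copy of Ra

*Proof of Theorem 1.4(1).* The execution is unique. At the start of each pass $r_1=0$, so the state is determined by the pair $(u,b)$, where $u=a-2b$. Put
$$D=2\ell+1,\qquad \bar z=\max(-D,\min(z,D)).$$

We first show that the change of $(u,b)$ over a completed pass depends only on $(\bar u,\bar b)$. Each letter changes $a+r_1-2b$ by at most 2, and it changes $b$ by at most 1. There are two kinds of comparison.

- If $r_1=0$, the comparison asks for the sign of $u$ plus the change accumulated in this pass. That change has absolute value at most $2\ell$.
- If $r_1>0$, then $a\le2\ell$, and $a$ is determined by the earlier outcomes in this pass. The comparison is true whenever the pass started with $b\geq D$.

By induction along $w$, the pair $(\bar u,\bar b)$ determines all outcomes, as required.

Suppose now that the execution is infinite, and let $(u_t,b_t)$ be the pair after $t$ passes. We claim that the sequence of changes is ultimately periodic. This is clear if a pair repeats. Otherwise $\max(u_t,b_t)\to\infty$, because $b_t\geq1$ and $u_t\geq-2b_t$.

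Assume that both coordinates are below $D$ infinitely often. From some time on, they are not below $D$ simultaneously. So there are arbitrarily late times $t<t'$ such that $u_t<D$, $b_{t'}<D$, and both coordinates are at least $D$ strictly in between. For late enough times, $u_{t'}-u_t>2\ell$. Hence a pass with $(\bar u,\bar b)=(D,D)$ increases $u$. There are likewise arbitrarily late intervals leading from $b_t<D$ to $u_{t'}<D$. On these $u_t-u_{t'}>2\ell$, so the same kind of pass decreases $u$. This is a contradiction.

Thus one coordinate is eventually at least $D$. From then on, the change of the pair depends only on $\bar z$, where $z$ is the other coordinate. If $z$ repeats a value, the changes become periodic. If it does not, then $|z|\to\infty$ with bounded steps, so $\bar z$ is eventually constant. This proves the claim.

It follows that the execution is infinite if and only if there are $t\geq0$, $p\geq1$ and $v\in\mathbb Z^2$ with the following property. The execution completes $t$ passes, reaching a pair $s$, and for every $j\in\omega$ the word $w^p$ takes $s+jv$ to $s+(j+1)v$. For given $t,p,v$ this is a Presburger sentence. We search for such a triple while simulating the execution. One of the two procedures ends, and it tells us whether the execution wins. ∎

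### 5.2. One conditional gain

The proof of Lemma 3.4 used $G_1$ to produce two adjacent values of $d$, and $G_2$ to exchange them. With only one of these letters, programs are monotone.

*Proof of Theorem 1.4(2).* Choose $s\in\{1,2\}$ so that $G_s$ is the only conditional gain that may occur in $w$. Define the *ideal execution* by letting $Q$ set $a:=\infty$, with the usual arithmetic of $\infty$. This execution is unique and computable, and $b$ is always finite in it.

For $y,y'\in\omega\cup\{\infty\}$, write $y\preceq y'$ if $y'=\infty$, or if both are finite and $y'-y$ is a nonnegative multiple of $s$. We compare states at the same position of $w$, using $\preceq$ on $a$ and on the $r_i$, and $\le$ on $b$. Each coordinate order is a finite union of well-ordered chains. By Dickson's lemma, every infinite sequence of states therefore contains a term that is below a later one.

*Monotonicity.* Suppose that $\sigma\preceq\sigma'$ and that a letter does not stop at $\sigma$. We claim that it does not stop at $\sigma'$, and that the results are again ordered. Only $G_s$ and $H$ need an argument.

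- For $G_s$, the case $a'=\infty$ is trivial. If $a'\geq a+s$, the gap absorbs the increment. If $a'=a$, then $[a<2b]\le[a<2b']$.
- For $H$, if $b'>b$, the gap absorbs the decrement. If $b'=b$, then $[a'<2b]\le[a<2b]$.

Moreover, every real answer to $Q$ gives a result below the ideal one. Hence each real execution stays below the ideal execution for as long as it lasts.

*The algorithm.* Simulate the ideal execution until it stops, or until the state at the start of some pass is above the state at the start of an earlier pass. One of these events must occur.

If it stops at step $T$, then every real execution stops by step $T$. Whether all of them win is then a Presburger sentence, with at most $T$ universally quantified answers.

In the other case, monotonicity shows that the ideal execution is infinite. We prove that some real execution is also infinite, so that the combo is not winning.

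*An infinite real execution.* Whenever $Q$ is applied, place a marker on $a$. Let $S_i$ move all markers from $a$ to $r_i$, and let $L_i$ move them from $r_i$ to $a$. An entry of the ideal state is $\infty$ exactly when it carries a marker.

We claim that a marked entry always carries a marker placed fewer than $4\ell$ steps earlier. Fix a time and an occurrence of $Q$ in $w$. By periodicity, the markers created so far by this occurrence lie, from youngest to oldest, at
$$x,\ f(x),\ f^2(x),\ \dots$$
Here $x$ is one of the four entries $a,r_1,r_2,r_3$, and $f$ is the map on these entries induced by the last $\ell$ letters. Every value in such an orbit occurs among its first four terms, which proves the claim.

Now let the opponent answer $m=t+2\ell$ whenever $Q$ is applied at step $t$. The real value of the entry carrying the new marker is at least $10t+20\ell$, and it decreases by at most one per step. At any time $t'\le t+4\ell$, it is therefore at least
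$$10t+16\ell\ \geq\ 2(1+t')\ \geq\ 2b .$$
By the claim, whenever $a=\infty$ in the ideal execution, we have $a\geq2b$ in the real one. Comparisons then have the same outcome in both, and no letter fails. By induction on the number of steps, the two executions agree on $b$ and on all unmarked entries. Hence the real execution is infinite. ∎
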